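# Online Learning and Pricing with Reusable Resources: A Regret Analysis Without Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of pricing $c$ reusable resources over $T$ periods when the arrival and service rates at $P$ candidate prices are unknown. The main theorem of Jia, Shi, and Shen states that their batch upper confidence bound (BUCB) algorithm has regret $\tilde O(\sqrt{PT})$. We give a short proof that uses no coupling, mixing time, or stationary distribution. A workload inequality shows that every customer leaves quickly, which reduces the problem to a bandit with delayed feedback. The proof applies to the unchanged algorithm, drops the original assumption relating rates across prices, and is uniform in the revenue gaps. It covers every fixed $P$ and, more generally, $P=O(\log\log T)$. This range cannot be enlarged, because the regret of BUCB can reach order $\sqrt{2^PT}$. A small change to the algorithm gives a leading term of $\sqrt{PT\log T}$ for every $P$.

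**Keywords:** learning • pricing • reusable resources • multiarmed bandit • delayed feedback • workload

## 1. Introduction

Cloud servers, rental vehicles, and parking spaces return to their owner after each use. A firm that experiments with the price of such a resource is therefore experimenting on a queue, and customers admitted at one price are still present when the next is posted. A common way to analyze this is to wait for the queue to approach steady state after each price change. We show that this step can be skipped when the objective is revenue and customers are patient. Congestion changes when a customer pays, but it does not change the amount.

### 1.1. Brief Problem Statement

We use the model of Jia et al. (2024), abbreviated JSS. Poisson arrivals are served first come, first served (FCFS) by $c$ identical servers. The price posted at a customer's arrival determines the law of the exponential service time and the charge per unit of that time. The firm must learn the rates while competing with the best informed policy that uses only stable prices.

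### 1.2. Main Results and Contributions

Our Theorem 1 proves theorem 1 of JSS, the $\tilde O(\sqrt{PT})$ regret bound for BUCB. There are three contributions.

a. *Workload in place of mixing times.* On one high-probability event, a deterministic argument bounds every sojourn time (Proposition 3). This replaces the two coupling propositions of JSS, their four cases of price changes, and their comparison of busy periods. Their linear program and their assumption 2 are not needed. For a fixed instance, the theorem follows at once.

b. *Uniformity in the revenue gaps.* Inequality (F.5c) and lemma F.1 of JSS use the confidence bound at the end of a batch, although the price is selected at its start. The two can be very different for a rarely used price. A pigeonhole argument and a density bound close this gap.

c. *The dependence on $P$.* The original statement does not say how $P$ may grow with $T$, and its proof absorbs a term of order $P\sqrt T$. We prove the statement for $P=O(\log\log T)$ and show that it is false on any asymptotically larger range (Theorem 2). Theorem 3 repairs the algorithm for large price sets. Neither result is used to prove Theorem 1.

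Our uniform bound has a factor $\log^4T$ where the calculation in JSS displays $\log T$. For a fixed instance our bound has no logarithmic factor. We do not treat their Bayesian theorem for Thompson sampling or their extensions to impatient customers.

### 1.3. Literature Review

**1.3.1. Learning to Price a Queue.** The closest work is JSS, from which we take the model, the benchmark, and the algorithm. We know of no other proof of their theorem. Jia et al. (2022a, b) carry the mixing-time method to linear models and to networks, and Chen et al. (2020) use coupling for a single-server queue. Chen et al. (2026) learn over regenerative cycles, with a different algorithm and known service rates. Yang and Ying (2024) compute profit from arrival rates and control the queues separately, in a model where customers pay on arrival. Our accounting is of that kind, and the upper bound it gives is in the spirit of Gallego and van Ryzin (1994).

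**1.3.2. Bandits with Delays and Few Switches.** The optimism argument and the use of a separate epoch counter for each arm are from Auer et al. (2002). Joulani et al. (2013) showed that delay has an additive cost in stochastic bandits. Drawing each arm's samples in advance is a standard device (Lattimore and Szepesvári 2020). Simchi-Levi and Xu (2019) proved that near-optimal regret with $P$ arms requires $\Omega(P\log\log T)$ switches. This already suggests that $O(\log T)$ price changes cannot suffice for all $P$. Theorem 2 finds an earlier breakdown that is specific to BUCB.

**1.3.3. Sample-Path Analysis of Queues.** Bounding the workload by looking back to the start of a busy period is classical (Loynes 1962). So is deriving a delay bound from a linear envelope on the input (Cruz 1991). Proposition 3 applies these two ideas.

### 1.4. Structure of This Paper

Sections 2 and 3 set out the model and the algorithm. Section 4 gives the regret analysis, Section 5 treats large price sets, and Section 6 concludes. Appendices A and B contain the complete proof of Theorem 1, and Appendix C proves the results of Section 5.

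## 2. Problem Formulation

The system starts empty. In each of $T$ periods of unit length, the firm posts a price from a set $\mathcal P$ of size $P$. Let $p(t)$ be the price at time $t$. While $p$ is posted, customers arrive as a Poisson process of rate $\lambda_p$. Each such *$p$-customer* needs an independent exponential service time of rate $\mu_p$ and pays $p$ times that duration on completion. Write

$$L=\log T,\qquad a_p=\frac{\lambda_p}{\mu_p},\qquad \rho_p=\frac{a_p}{c},\qquad r_p=p\,a_p,\qquad \Gamma=\prod_{p\in\mathcal P}\max\{1,\rho_p\}.$$

Fix $\bar\varepsilon>0$ and put $\varepsilon_T=\bar\varepsilon/L$. The set of stable prices $\mathcal P_{\varepsilon_T}=\{p:\rho_p\le1-\varepsilon_T\}$ is taken to be nonempty, and $r^*$ is the largest $r_p$ over this set.

**Assumption 1.** *The firm knows a number $r_{\max}\ge\max_pa_p$.*

Let $B$ be such that all prices and rates lie in $[1/B,B]$. The firm need not know $B$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $B,c,r_{\max},\bar\varepsilon$, and $C$ may change from line to line. Our upper bounds are trivial for bounded $T$, so we assume that $T$ exceeds such a constant.

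**Definition 1.** Let $J^\pi$ be the expected revenue that policy $\pi$ collects by time $T$. Let $J^*$ be its supremum over policies that know the rates and post only prices in $\mathcal P_{\varepsilon_T}$. The *$\varepsilon_T$-regret* of $\pi$ is $J^*-J^\pi$.

### 2.1. Relaxed Regret via the Total Bill

Let $Z(t)$ be the total bill, paid or not, of the customers who arrive by time $t$. Given the past, its increment over a period at price $p$ is compound Poisson with mean $r_p$ and variance $2\lambda_pp^2/\mu_p^2$. Hence $Z(t)-\int_0^tr_{p(s)}ds$ is a martingale with variance at most $Ct$. Under every policy,

$$\mathbb E Z(t)=\mathbb E\int_0^tr_{p(s)}\,ds,\qquad \mathbb E\Big|Z(t)-\int_0^tr_{p(s)}\,ds\Big|\le C\sqrt t. \tag{1}$$

In particular, $J^*\le Tr^*$. It therefore suffices to bound $Tr^*-J^\pi$, which is the *relaxed regret* of JSS.

## 3. Online Learning and Pricing Algorithm: BUCB

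Suppose that $n$ $p$-customers have arrived and $k$ of them have completed service. Let $\hat a_p$ be the mean of the $k$ observed service times divided by the mean of the $n$ interarrival times. The latter are measured on a clock that runs while $p$ is posted. The index of $p$ is

$$U(p)=p\Big(\hat a_p+4(r_{\max}+\hat a_p)\sqrt{2L/k}\Big). \tag{2}$$

With $\kappa=r_{\max}/c$, the parameters are

$$\delta=\frac{\varepsilon_T}{2(1+\kappa)},\qquad N=\Big\lceil\max\Big\{8L,\frac{L}{2\delta^2}\Big\}\Big\rceil,\qquad \rho_W=1-\frac{\delta(1+\kappa)}{1+\delta},\qquad \tau=\lceil L^2\rceil .$$

Thus $\delta$ is of order $1/L$ and $N$ is of order $L^3$.

**Algorithm 1** (BUCB; JSS).

1. **Warm-up phase.** Post each price in turn until the end of the period in which $N$ of its customers have completed service. After the last price, retain $\mathcal P_L=\{p:\hat a_p/c\le\rho_W\}$.
2. **Learning phase.** For $m=1,2,\dots$, choose $p_m\in\mathcal P_L$ with the largest current index and post it for $\ell_m=2^m\tau$ periods. Stop at time $T$.

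Ties are broken by a fixed rule, and any price may be posted if $\mathcal P_L$ is empty. We have made explicit the rounding and the divisor $c$ in the utilization, which JSS omit in places.

### 3.1. Regular Sample Paths

Draw independent unit-mean exponential variables $X_{p,i}$ and $Y_{p,i}$ in advance. The $i$th $p$-customer has interarrival time $X_{p,i}/\lambda_p$ and service time $Y_{p,i}/\mu_p$. Write $\bar X_{p,n}$ and $\bar Y_{p,n}$ for the means of the first $n$ terms.

A sum of $k$ such variables differs from $k$ by more than $\sqrt{2kx}+x$ with probability at most $2e^{-x}$. This is lemma 1 of Laurent and Massart (2000) for a chi-square variable with $2k$ degrees of freedom. Define the event

$$\mathcal G=\left\{\begin{array}{c}\text{in each of the }2P\text{ sequences, for every }k,\text{ any }k\text{ consecutive terms}\\ \text{among the first }\lceil2BT\rceil\text{ have a sum within }\sqrt{8kL}+4L\text{ of }k\end{array}\right\}.$$

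A union bound with $x=4L$ gives $\mathbb P(\mathcal G^c)\le CP/T^2$. Put $\theta=1/(PL^2)$. By *work* we mean total service time.

**Proposition 1.** *On $\mathcal G$, the following hold under any policy.*

*(i) Every service time is at most $CL$.*

*(ii) Suppose $p$ is posted for a total time $d$ within a subinterval of $[0,T]$. The number of $p$-customers arriving in that subinterval is between $\lambda_pd/2-CL$ and $2\lambda_pd+CL$. Their work is at most $c(\rho_p+\theta)d+CPL^3$.*

*(iii) Whenever $p$ has $n$ arrivals and $k\ge N$ completions,*

$$\frac{\hat a_p}{a_p}=\frac{\bar Y_{p,k}}{\bar X_{p,n}}\big(1+O(L/k)\big), \tag{3}$$

$$C^{-1}\sqrt{L/k}\le U(p)-r_p\le C\sqrt{L/k}. \tag{4}$$

### 3.2. Pruning After the Warm-Up Phase

Call it a *mistake* to retain a price with $\rho_p>1-\theta$ or to discard a price in $\mathcal P_{\varepsilon_T}$. Let $\mathcal E$ be the event that $\mathcal G$ holds and no mistake is made.

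**Proposition 2.** $\mathbb P(\mathcal E^c)\le CP/\sqrt T$.

Both propositions are proved in Appendix A.

## 4. Performance Analysis of BUCB

We first remove the queue from the problem and then analyze the bandit that remains.

### 4.1. High-Probability Bound for Sojourn Times

Set $D=C_0\Gamma P^3L^3$, where $C_0$ is a sufficiently large constant.

**Proposition 3** (Bounded Delay). *On $\mathcal E$, the warm-up phase lasts at most $D$, and every customer leaves within time $D$ of arriving.*

If $T\le D$, the relaxed regret is at most $CD$, which is within all our upper bounds. We therefore assume $T>D$. On $\mathcal E$, define $r^\circ=\max_{p\in\mathcal P_L}r_p\ge r^*$ and $\Delta_m=r^\circ-r_{p_m}$. Set $\Delta_m=0$ if batch $m$ never starts.

**Proposition 4** (Reduction to a Bandit). *We have*

$$Tr^*-J^{\mathrm{BUCB}}\le C\big(D+\sqrt T+T\,\mathbb P(\mathcal E^c)\big)+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_m\ell_m\Delta_m\Big]. \tag{5}$$

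*Let $T_p$ be the total time for which $p$ has been posted so far. On $\mathcal E$, at the start of each batch $m$,*

$$U(p_m)\ge r^\circ,\qquad\text{and}\qquad U(p)\le r_p+C\sqrt{L/T_p}\quad\text{whenever }T_p\ge2D. \tag{6}$$

The proofs, given in Appendix B, do not use the batch lengths.

### 4.2. Performance of BUCB

For a fixed instance, the analysis is already complete. By (4) and (6), $\Delta_m\le C\sqrt{L/N}\le C/L$ on $\mathcal E$. For large $T$ this is below every positive difference between revenue rates, so all $\Delta_m$ vanish. Then (5) bounds the regret by $C(D+P\sqrt T)$.

In that argument, how large $T$ must be depends on the gaps. The theorem has no such dependence.

**Theorem 1.** *The $\varepsilon_T$-regret and the relaxed regret of BUCB are at most*

$$C\,\Gamma P^5\sqrt{2^PT}\,\log^4T .$$

*Because $\Gamma\le\max\{1,\kappa\}^P$, both are $\tilde O(\sqrt{PT})$ for every fixed $P$ and, more generally, for $P=O(\log\log T)$.*

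**Proof Sketch.** A price used in one of the last $P+1$ batches has an accurate index. Any other price can be selected only if its index lies in a short interval just above $r^\circ$. An index based on $n$ observations has density $O(\sqrt n)$, and selecting that price loses $O(\sqrt{L/n})$ per period. The factors $\sqrt n$ cancel. Appendix B gives the full proof. $\square$

## 5. Extension to Large Price Sets

The exponential factor in Theorem 1 is a property of the algorithm. Batch lengths double whichever price is chosen, so some price receives only an $O(2^{-P})$ share of the learning phase.

**Theorem 2.** *Let $c=r_{\max}=\bar\varepsilon=1$ and $B=8$. There is an absolute constant $P_0$ such that, for all $P\ge P_0$ and $T\ge4^P$, some instance satisfying assumptions 1 and 2 of JSS has $\Gamma=1$ and*

$$J^*-J^{\mathrm{BUCB}}\ge\tfrac1{20}\sqrt{2^PT}.$$

Thus no bound $\tilde O(\sqrt{PT})$ holds for all $P\le f(T)$ if $f(T)/\log\log T\to\infty$. For example, at $T=4^P$ the regret is at least $T^{3/4}/20$.

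Two changes remove the obstruction. In *modified BUCB*, the $i$th batch at any given price has length $2^i\tau$, and $N$ is doubled.

**Theorem 3.** *For every $P$, the $\varepsilon_T$-regret and the relaxed regret of modified BUCB are at most*

$$C\big(\sqrt{PT\log T}+\Gamma P^4\log^3T\big).$$

Both theorems are proved in Appendix C.

## 6. Conclusion

The only fact about the queue's dynamics that the regret bound needs is that customers leave soon after they arrive. Work conservation supplies this fact without any convergence to steady state. The argument relies on every arriving customer eventually paying, so balking and reneging would require a further idea.

## Appendix A. Proofs of Section 3

**Proof of Proposition 1.** On $\mathcal G$, the first $\lceil2BT\rceil$ terms $X_{p,i}$ sum to more than $\lambda_pT$. Hence $\mathcal G$ covers every term used below. Part (i) is the case of a single term.

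(ii) Let $h$ be the number of these customers. Their indices are consecutive, so $\lambda_pd$ lies between a sum of $(h-1)^+$ and a sum of $h+1$ consecutive terms $X_{p,i}$. Therefore

$$|h-\lambda_pd|\le C(\sqrt{hL}+L)\le h/2+CL,$$

which gives the bounds on $h$. Their work is at most

$$h/\mu_p+C(\sqrt{hL}+L)\le a_pd+C(\sqrt{dL}+L)\le(a_p+c\theta)d+CL/\theta .$$

(iii) Under FCFS, the $p$-customers who have entered service are the first $k+b$, for some $b\le c$. By (i), the sum of the $k$ observed service times is within $CL$ of the sum of the first $k$ service times.

Put $w=\sqrt{2L/k}=O(1/L)$. Because $n\ge k$, both $\bar X_{p,n}$ and $\bar Y_{p,k}$ are within $2w+2w^2$ of $1$. This proves (3), and also $|\hat a_p-a_p|\le5wa_p$. The term $4(r_{\max}+\hat a_p)w$ in (2) then lies between $7wa_p$ and $Cw$, which proves (4). Q.E.D.

**Proof of Proposition 2.** Work on $\mathcal G$. If a price with $\rho_p>1-\theta$ is retained, then $\kappa\ge\rho_p>1-L^{-2}$, and so

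$$\hat a_p/a_p\le\rho_W/\rho_p\le1-2\delta+CL^{-2}.$$

If $p\in\mathcal P_{\varepsilon_T}$, then $\rho_W\ge\rho_p+\delta(1+\kappa)\ge(1+2\delta)\rho_p$. Discarding it therefore requires $\hat a_p/a_p>1+2\delta$.

Let $u=\delta-C'L^{-2}$ with $C'$ a large enough constant. By (3), either mistake implies that

$$\max\Big\{\frac{\bar Y_{p,k}}{\bar X_{p,n}},\frac{\bar X_{p,n}}{\bar Y_{p,k}}\Big\}\ge\frac{1+u}{1-u}\quad\text{for some }k,n\ge N. \tag{7}$$

Sample means form a backward martingale. Doob's inequality states that $\mathbb E\sup_{k\ge N}M_k^2\le4\,\mathbb EM_N^2$ for a nonnegative backward submartingale $M$ (Durrett 2019, chapter 4). Taking $M_k=e^{sN\bar Y_{p,k}/2}$ gives

$$\mathbb E\sup_{k\ge N}e^{sN\bar Y_{p,k}}\le4(1-s)^{-N}\qquad(s<1),$$

and the same holds for $X$. Use $s=u/(1+u)$ for $Y$ and $s=-u/(1-u)$ for $X$. The two suprema are independent, with means at most $4(1+u)^N$ and $4(1-u)^N$. Their product is at least $1$ if the first ratio in (7) reaches $(1+u)/(1-u)$.

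By Markov's inequality and symmetry, (7) has probability at most $32(1-u^2)^N\le32e^{-Nu^2}$. Finally, $Nu^2\ge(L/2)(u/\delta)^2\ge L/2-C$. Sum over $p$ and add $\mathbb P(\mathcal G^c)$. Q.E.D.

## Appendix B. Proofs of Section 4

**Proof of Proposition 3.** While a customer waits, all $c$ servers work on earlier arrivals. A customer who finds unfinished work $V$ therefore leaves within $V/c+CL$.

*Length of the Warm-Up Phase.* Let the $i$th price have utilization $\rho_i$ and be posted for time $d_i$ in this phase. When its turn ends, one of its customers has been served, so all customers of earlier prices have entered service. By Proposition 1(i) and (ii), the unfinished work is then at most $c(\rho_i+\theta)d_i+CPL^3$. The first $N$ customers of the next price arrive within time $CN$ and bring work at most $CN$. Hence

$$d_1\le CL^3,\qquad d_{i+1}\le(\rho_i+\theta)d_i+CPL^3 .$$

A product of the factors $\rho_i+\theta$ over any set of prices is at most $\Gamma(1+\theta)^P\le e\Gamma$. Thus $d_i\le C\Gamma P^2L^3$, and $\sum_id_i\le C\Gamma P^3L^3$.

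*Sojourn Times.* Suppose a customer arrives at time $t$ and must wait. Let $s$ be the start of the current interval in which all servers are busy. Fewer than $c$ customers were present just before $s$, and the servers have since done work $c(t-s)$. Summing Proposition 1(ii) over prices, the customer finds

$$V\le CP^2L^3+c\int_s^t\big(\rho_{p(v)}+\theta-1\big)\,dv .$$

The integrand is at most $C$ during the warm-up phase and, on $\mathcal E$, is nonpositive afterward. So $V\le C\Gamma P^3L^3$. Q.E.D.

**Proof of Proposition 4.** On $\mathcal E$, everyone who arrives by $T-D$ pays by $T$. By (1),

$$J^{\mathrm{BUCB}}\ge\mathbb E\big[\mathbf 1_{\mathcal E}Z(T-D)\big]\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^{T-D}r_{p(s)}\,ds\Big]-C\sqrt T. \tag{8}$$

Subtract this from $Tr^*$. The event $\mathcal E^c$ contributes at most $CT\,\mathbb P(\mathcal E^c)$. On $\mathcal E$, the warm-up phase and the last $D$ time units contribute at most $CD$, and batch $m$ contributes at most $\ell_m\Delta_m$. This proves (5).

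By (4), each index is at least its revenue rate, so $U(p_m)\ge r^\circ$. If $T_p\ge2D$ at time $t$, then $p$ was posted for at least $T_p/2$ before time $t-D$. All those customers have left, so $k\ge\lambda_pT_p/4-CL\ge T_p/C$. Now (4) gives (6). Q.E.D.

**Proof of Theorem 1.** A batch can start only if $\ell_m\le2T$. Fix such an $m$ with $\ell_m\ge2^{P+2}D$. Put

$$\ell=\ell_{m-P-1}\ge2D,\qquad \eta=C\sqrt{L/\ell},\qquad A=\bigcup_{q\in\mathcal P}[r_q,r_q+\eta],$$

where $C$ is the constant in (6). The set $A$ is deterministic and has length at most $P\eta$. Let $I_p(n)$ be the index (2) computed from the complete data of the first $n$ $p$-customers, that is, with $k=n$ and $\hat a_p=a_p\bar Y_{p,n}/\bar X_{p,n}$. Define

$$\xi(p,n)=n^{-1/2}\,\mathbf 1\{I_p(n)\in A,\ \bar X_{p,n}\le2\}.$$

*Step 1: A Neglected Price Is Selected Only After a Near Tie.* Work on $\mathcal E$, suppose batch $m$ starts, and let $p=p_m$. If $p$ was posted in one of the previous $P+1$ batches, then $T_p\ge\ell$, and (6) gives $\Delta_m\le\eta$.

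Otherwise, let $n$ be the number of $p$-customers so far. They have all left by the end of batch $m-P-1$, so $U(p)=I_p(n)$ at the starts of batches $m-P,\dots,m$. The $P$ batches $m-P,\dots,m-1$ use at most $P-1$ prices, so some price $q$ is selected twice. At its second selection, $T_q\ge\ell$, and thus $I_p(n)\le U(q)\le r^\circ+\eta$. Also $I_p(n)\ge r^\circ$, because $p$ is selected in batch $m$. Hence $I_p(n)\in A$, and (4) gives

$$\Delta_m\le I_p(n)-r_p\le C\sqrt L\,\xi(p,n).$$

Few pairs $(p,n)$ can occur here. Let $h_j$ be the number of arrivals in batch $j$, and let $n_j$ be the number of $p_j$-customers who have arrived by its end. Proposition 1(ii) gives the following, for a constant $C_1$.

- If $T_p<2D$, then $n\le C_1D$.
- If $T_p\ge2D$, then at least half of $T_p$ falls in the learning phase. Since batch lengths double, the last batch $j<m$ at price $p$ has $\ell_j\ge T_p/4$. Thus $n=n_j\le C_1h_j$.

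Consequently,

$$\mathbf 1_{\mathcal E}\Delta_m\le\eta+C\sqrt L\,\Big(\sum_{p}\sum_{n\le C_1D}\xi(p,n)+\sum_{j<m:\ 1\le n_j\le C_1h_j}\xi(p_j,n_j)\Big). \tag{9}$$

*Step 2: Near Ties Are Unlikely.* We bound the expectation of the right side of (9) without conditioning on $\mathcal E$. A sum of $h$ unit exponentials has density at most $h^{-1/2}$. This is clear for $h=1$, and for $h\ge2$ Stirling's formula bounds the density by $(2\pi(h-1))^{-1/2}$.

Fix $1\le h\le n$, and condition on all the $X$ variables and on $Y_{p,1},\dots,Y_{p,n-h}$. If $\bar X_{p,n}\le2$, then $I_p(n)$ is an affine function of $Y_{p,n-h+1}+\dots+Y_{p,n}$ with slope at least $r_p/(2n)$. The conditional mean of $\xi(p,n)$ is therefore at most

$$n^{-1/2}\cdot P\eta\cdot\frac{2n}{r_p}\cdot h^{-1/2}\le CP\eta\sqrt{n/h}. \tag{10}$$

For the first sum in (9), apply (10) with $h=n$. For term $j$ of the second sum, condition on all the $X$ variables and on the service times of all customers who arrive before batch $j$. These determine $p_j$, $n_j$, and $h_j$. The policy has not seen the remaining $Y$ variables, so they are still independent unit exponentials, and (10) applies with $h=h_j$.

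Each of the at most $C_1PD+m\le CPD$ terms thus has mean at most $CP\eta$. It follows that

$$\ell_m\,\mathbb E[\mathbf 1_{\mathcal E}\Delta_m]\le CP^2D\sqrt L\,\eta\,\ell_m\le CP^2DL\sqrt{2^P\ell_m}.$$

*Step 3: Total Regret.* These bounds grow geometrically in $m$ and sum to at most $CP^2DL\sqrt{2^PT}$. The batches with $\ell_m<2^{P+2}D$ have total length at most $\min\{4T,2^{P+3}D\}\le C\sqrt{2^PDT}$, and $\Delta_m\le C$. Substituting into (5), with Proposition 2 and $D=C_0\Gamma P^3L^3$, proves the theorem. Q.E.D.

## Appendix C. Proofs of Section 5

**Proof of Theorem 2.** Put $\gamma=\sqrt{2^P/T}$. For $P_0$ large, $T$ is large and $\gamma\le1/4$. Take any $P$ distinct prices in $[1,2]$, and call the lowest $\tilde p$. Set

$$r_{\tilde p}=\tfrac14+\gamma,\qquad r_p=\tfrac14\quad(p\ne\tilde p),\qquad \lambda_p=1,\qquad \mu_p=p/r_p .$$

Arrival rates are equal, service rates increase with price, and every $\rho_p\le1/2$. Hence the assumptions of JSS hold, $\Gamma=1$, and all prices are retained on $\mathcal E$. Also $D\le CL^6\le\sqrt T\le2^{-P}T$.

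Work on $\mathcal E$, and let $M$ be the last complete batch. Then $4\ell_M>T-D$, so $M>P$, and batches $M-1$ and $M$ each last at least $T/10$. We claim that they cannot both use $\tilde p$.

Suppose $p_{M-1}=\tilde p$. Some price $q\ne\tilde p$ is absent from the $P-1$ batches preceding batch $M$. At the start of batch $M$,

$$T_q\le D+2^{1-P}\ell_M\le3\cdot2^{-P}T=3/\gamma^2,$$

so $q$ has at most $C/\gamma^2$ completions by Proposition 1(ii). Applying (4) to $q$ and (6) to $\tilde p$ gives

$$U(q)-U(\tilde p)\ge\gamma\big(C^{-1}\sqrt L-1-C\,2^{-P/2}\sqrt L\big)>0$$

when $P_0$ is large. This proves the claim. By (1),

$$J^{\mathrm{BUCB}}\le\mathbb EZ(T)\le Tr^*-\mathbb P(\mathcal E)\,\gamma T/10 .$$

Now consider the policy that always posts $\tilde p$. The sojourn-time argument of Proposition 3 applies to it on $\mathcal G$, with no warm-up phase. So (8), with $\mathcal G$ in place of $\mathcal E$, gives $J^*\ge Tr^*-C\sqrt T$. Because $\gamma T=\sqrt{2^PT}$ and $\mathbb P(\mathcal E)\ge0.9$, the result follows for large $P_0$. Q.E.D.

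**Proof of Theorem 3.** Propositions 1, 3, and 4 hold with the same proofs, with $\ell_m$ now denoting the modified batch lengths. Doubling $N$ gives $Nu^2\ge L-C$ in the proof of Proposition 2, so $\mathbb P(\mathcal E^c)\le CP/T$.

Work on $\mathcal E$. For each price $p$ selected in the learning phase, evaluate $T_p$ at the start of its last batch. That batch has length at most $T_p+2\tau$, so all batches at price $p$ have total length at most $2T_p+2\tau$. If $T_p<2D$, they contribute at most $CD$ to the sum in (5). Otherwise (6) gives $r^\circ-r_p\le C\sqrt{L/T_p}$, and they contribute at most $C\sqrt{LT_p}$.

Because $\sum_pT_p\le T$, the Cauchy–Schwarz inequality bounds the right side of (5) by $C(\sqrt{PTL}+PD)$. Q.E.D.
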